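\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\fac}[1]{\|#1\|_{\mathrm{fac}}}

\title{Diversified Interactive Recommendation from the Slate Reward Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Diversified Contextual Combinatorial Bandit (DC$^2$B) scores a slate of $s$ items by a determinant times $s$ logistic quality factors that share one parameter in $\R^d$. Its algorithm reads a click for every item, but its regret analysis uses only the reward of the whole slate. We ask whether that one number is enough. For Thompson sampling it is not. For every fixed $s\ge4$, with parameters and features in the unit ball, its Bayesian regret can be $\Omega(d^{k/2}\sqrt T)$, where $k=\max\{3,\lfloor\sqrt s\rfloor\}$. The same holds for every policy if only some slates are allowed. When all slates are allowed, however, the minimax regret is $\widetilde\Theta(\min\{T,d\sqrt T\})$ for every fixed $s$. It is attained by a variant of Thompson sampling that occasionally shows the most diverse slate with one item replaced. The determinant is used on both sides: it can confine Thompson sampling to uninformative slates, and it guarantees that informative replacements exist.
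\end{abstract}

\section{Introduction}

An interactive recommender shows a slate of items, observes the response, and revises its estimate of the user's preference vector $\theta\in\R^d$. Liu et al.~\cite{liu} proposed DC$^2$B to make such slates diverse. In their model, the expected reward $f_\theta(S)$ of a slate $S$ is a product of $s$ quality factors and the squared volume spanned by the item features, as in a determinantal point process~\cite{kulesza}.

Two kinds of feedback appear in~\cite{liu}. The algorithm is updated from the clicks on individual items. The regret analysis uses only a noisy observation of $f_\theta(S)$, and claims that Thompson sampling (TS) has Bayesian regret $\widetilde O(d\sqrt T)$ for fixed $s$. This second kind of feedback matters in its own right, because outcomes such as buying a bundle or returning to a site cannot be attributed to one item. Is the slate reward enough to achieve that rate?

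One would expect so. The parameter and the features lie in the unit ball, so no logistic factor saturates, and for $s=1$ the problem is a well-conditioned generalized linear bandit. The analysis in~\cite{liu} handles larger slates through the inequality
\[
|f_\theta(S)-f_{\theta'}(S)|\le h\,\Big|(\theta-\theta')\cdot\sum_{x\in S}x\Big|,
\]
which would give eluder dimension $\widetilde O(d)$. The inequality fails for $s\ge2$, since the reward is not a function of $\theta\cdot\sum_{x\in S}x$. We show that the argument cannot be repaired: the items of a slate can cancel each other exactly, unless about $\sqrt s$ unknown attributes of the user are all guessed correctly. Nevertheless, $d\sqrt T$ is the right rate, and a different policy attains it.

Our contributions are as follows, with $k=\max\{3,\lfloor\sqrt s\rfloor\}$: (1) for $s\ge4$, the DC$^2$B reward class has eluder dimension $\Omega(d^k)$ at a constant scale, and with restricted slates every policy can be forced to have regret $\Omega(\min\{T,d^{k/2}\sqrt T\})$; (2) for $s\ge4$, exact TS can have regret $\Omega(d^{k/2}\sqrt T)$ at polynomial horizons even when all slates are allowed; (3) in that setting, for every $s$, TS with occasional one-item probes has regret $O(d\sqrt T\ln^2T)$ for every prior and catalogue; (4) this bound is optimal in $d$ and $T$ up to the logarithmic factor.

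\section{Related Work}

\textbf{Diversified and Combinatorial Bandits.} Regret guarantees for diversified recommendation typically use item-level information, such as a response to each item~\cite{yue,qin} or the identity of the chosen item~\cite{ann}. For aggregate nonlinear feedback, the closest result is by Chen, Han and Wang~\cite{chen}. They prove regret $\Theta(\sqrt{N^sT})$ for a non-polynomial function of the sum of $s$ out of $N$ item values, when an adversary chooses new values in every trial. We borrow their idea of making every incomplete overlap with a hidden set look the same. Their cancellation comes from averaging over the adversary's randomness, and they note that it is unavailable in their model when the values are fixed. Ours takes place between the items of one slate, for a fixed $\theta$.

\textbf{Nonlinear Bandits.} The eluder dimension~\cite{russo14} is $\widetilde O(d)$ for one unit whose derivative is bounded above and away from zero. It can be exponential for a ReLU unit, which has a flat region~\cite{li}. Huang et al.~\cite{huang} prove $\Omega(\sqrt{d^pT})$ lower bounds for polynomial rewards of degree $p$, including products of $p$ linear forms, and show that optimism can be far from optimal. Our lower bound realizes such a product exactly, using positively weighted units that are each almost linear. Rajaraman et al.~\cite{rajaraman} explore first and then linearize in ridge bandits. Our upper bound has the same spirit, but it covers $s$ directions per action and arbitrary finite catalogues. It is known that TS can overlook informative suboptimal actions~\cite{ids} and can fail in high-dimensional convex bandits~\cite{bakhtiari}.

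Our upper bound uses the decoupling argument behind the information ratio~\cite{russo16}, and trades regret against squared prediction error as in~\cite{foster}. It also uses an exchange property of determinants, versions of which appear in work on determinant maximization~\cite{mahabadi,anari}.

\section{Problem Formulation}

Fix the slate size $s$ and the quality parameter $\alpha>0$, and let $d\ge s$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are positive and depend only on $(s,\alpha)$.

\textbf{Slate Reward:} At trial $t$ there is a finite catalogue $\mathcal A_t$ of at least $s$ items, which we identify with their features in the unit ball of $\R^d$. The catalogue may be any known function of the history. For example, displayed items may be removed, as in~\cite{liu}. A slate, or super arm, is an $s$-element subset $S\subseteq\mathcal A_t$. Let $D(S)\in[0,1]$ be its Gram determinant and let $\rho(u)=1/(1+e^{-u})$. The reward function of~\cite{liu} is
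\[
f_\theta(S)=D(S)\prod_{x\in S}\rho(\theta\cdot x)\,e^{2\alpha\theta\cdot x}
=D(S)\exp\Big(\sum_{x\in S}g(\theta\cdot x)\Big),\qquad g(u)=2\alpha u+\ln\rho(u).
\]
Let $\mathcal F=\{f_\theta:\|\theta\|\le1\}$ and $B=s(2\alpha+2)$. We have $2\alpha\le g'\le2\alpha+1$ on $\R$ and $|g|\le B/s$ on $[-1,1]$. In particular,
\begin{equation}\label{eq:range}
e^{-B}D(S)\le f_\theta(S)\le e^BD(S).
\end{equation}

\textbf{Feedback and Regret:} The parameter $\theta$ is drawn from a known prior on the unit ball. After playing $S_t$, the agent observes only $R_t=f_\theta(S_t)+\epsilon_t$. Given $\theta$, $S_t$ and the history, the noise has a known law with mean zero and $|\epsilon_t|\le1$. The Bayesian regret of a policy $\pi$ is
\[
\Reg(T,\pi)=\sum_{t=1}^T\E\Big[\max_Sf_\theta(S)-f_\theta(S_t)\Big],
\]
where the maximum is over the allowed slates at trial $t$. All slates are allowed unless we say otherwise. We write $S_\theta$ for a maximizer, with ties broken by a fixed rule.

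\textbf{Eluder Dimension:} A slate $S$ is $\epsilon$-independent of $S_1,\dots,S_j$ if some $f,f'\in\mathcal F$ satisfy $\sum_i(f-f')^2(S_i)\le\epsilon^2$ and $|f(S)-f'(S)|>\epsilon$. The eluder dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence in which, for some $\epsilon'\ge\epsilon$, each slate is $\epsilon'$-independent of the earlier ones.

\section{Parameter Inference and Probing}\label{sec:alg}

Consider one trial, with $T\ge2$. Let $\nu$ be the exact posterior given the past slates and rewards, and put
\[
\bar f(S)=\E_{\theta\sim\nu}f_\theta(S),\qquad V(S)=\operatorname{Var}_{\theta\sim\nu}f_\theta(S).
\]
The policy $\pi^{TS}$ draws $\theta'\sim\nu$ and plays $S_{\theta'}$. We add a second type of action to it.

Let $Z$ be a slate maximizing $D$, and put $D_*=D(Z)$. Assume $D_*>0$, since otherwise all expected rewards vanish. Call $S$ a \emph{candidate} if $D(S)\ge e^{-2B}D_*$. By Eq.~\eqref{eq:range}, every $S_\theta$ is a candidate. Let $\mathcal A^\circ$ be the union of the candidates. For $x\in\mathcal A^\circ$, the \emph{probe} of $x$ is the slate
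\[
Z_x=Z-z(x)+x,
\]
where $z(x)=x$ if $x\in Z$, and otherwise $z(x)\in Z$ maximizes $D(Z-z+x)$.

A probe does not reveal $\theta\cdot x$, because the qualities of its other items are unknown. For $z\in Z$ and $x\in\mathcal A^\circ$, define
\[
v_z(\theta)=\sum_{z'\in Z-z}g(\theta\cdot z'),\qquad \kappa_x=\ln\frac{\bar f(Z_x)}{D(Z_x)}.
\]
Lemma~\ref{lem:exchange} below gives $D(Z_x)>0$, and both quantities lie in $[-B,B]$. Then
\begin{equation}\label{eq:h}
h_x(\theta):=\ln\frac{f_\theta(Z_x)}{\bar f(Z_x)}=g(\theta\cdot x)+v_{z(x)}(\theta)-\kappa_x .
\end{equation}
With $\psi=g^{-1}$, this vanishes exactly when $\theta\cdot x=\psi(\kappa_x-v_{z(x)}(\theta))$. The right side depends on $\theta$ through one of only $s$ scalars, however large the catalogue is. We can therefore linearize it with few extra features.

The functions $\psi$ and $g'\circ\psi$ are real-analytic on $\R$. By Bernstein's theorem (Appendix~\ref{app:prelim}), they are within $T^{-2}$ on $[-2B,2B]$ of polynomials $p$ and $q$, respectively, of degree at most $n$, where $1\le n\le C\ln T$. Expanding $p$ gives
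\begin{equation}\label{eq:ell}
\ell_x(\theta):=\theta\cdot x-p\big(\kappa_x-v_{z(x)}(\theta)\big)=a(\theta)\cdot\phi_x,\qquad
a(\theta)=\Big(\theta,\ \big(v_z(\theta)^j\big)_{z\in Z,\,0\le j\le n}\Big),
\end{equation}
with known vectors $\phi_x\in\R^N$ and $N=d+s(n+1)$. By the Kiefer--Wolfowitz theorem, applied in the span of these vectors~\cite[Theorem 21.1]{book}, there is a distribution $\mu$ on $\mathcal A^\circ$ such that $\Sigma=\E_{x\sim\mu}\phi_x\phi_x^\top$ satisfies
\begin{equation}\label{eq:design}
\phi_x\in\operatorname{range}\Sigma,\qquad\phi_x^\top\Sigma^+\phi_x\le N\qquad\text{for all }x\in\mathcal A^\circ.
\end{equation}
Algorithm~\ref{alg} summarizes the policy. It uses exact posteriors and exact maximization, and we make no claim about its running time.

\begin{algorithm}[ht]
\caption{Thompson sampling with probes, $\pi^{P}$}\label{alg}
\begin{algorithmic}
\FOR{$t=1$ {\bfseries to} $T$}
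\STATE Compute $Z$ and $D_*$ for $\mathcal A_t$.
\STATE Set $\gamma=\min\{1/2,\ d/(D_*\sqrt T)\}$ if $D_*>0$, and $\gamma=0$ otherwise.
\STATE With probability $\gamma$, draw $x\sim\mu$ from Eq.~\eqref{eq:design} and play $Z_x$.
\STATE Otherwise, draw $\theta'\sim\nu$ and play $S_{\theta'}$.
\STATE Observe $R_t$ and update $\nu$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

\subsection{Lower Bounds}

In this subsection, $s\ge4$, $k=\max\{3,\lfloor\sqrt s\rfloor\}$ and $\beta=(2s)^{-1/2}$. We need two lemmas. The first hides a conjunction in the item qualities, and the second makes the determinant penalize every mixture of the designed slates. All lemmas are proved in the appendix.

\begin{lemma}\label{lem:and}
There are $b\in(0,\beta/4]$ with $g(b)<0$ and $\delta_0>0$, depending only on $(s,\alpha)$, with the following property. For every $\delta\in(0,\delta_0]$ there are $\lambda_1,\dots,\lambda_s\in\R^k$ with $\|\lambda_i\|\le C$ such that
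\[
\sum_{i=1}^sg(b+\delta\,\lambda_i\cdot\omega)=s\,g(b)+\delta^k\,\omega_1\omega_2\cdots\omega_k\qquad\text{for all }\omega\in\{0,1\}^k.
\]
\end{lemma}

\begin{lemma}\label{lem:frames}
For every $K\ge2$ there are $K$ orthonormal tuples $(u_{J,1},\dots,u_{J,s})$ in $\R^{s+2}$ such that every $u_{J,i}$ has first coordinate $\beta$, and any $s$ of these vectors not all taken from one tuple have Gram determinant at most $1-\eta^2$, where $\eta=cK^{-2/(s-1)}$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $s\ge4$, $\alpha>0$, $d\ge3s$ and $T\ge1$.
\begin{itemize}
\item[(a)] There are a fixed catalogue and a finitely supported prior such that, with Bernoulli rewards and all slates allowed,
\[
\Reg(T,\pi^{TS})\ge c\min\big\{d^{k/2}\sqrt T,\ \ T\,d^{-4k^2/(s-1)}\big\}.
\]
This also holds for any policy that plays only slates that are optimal for some parameter in the support of the prior.
\item[(b)] There are a fixed family of allowed slates and a finitely supported prior such that, with Bernoulli rewards, every policy has regret at least $c\min\{d^{k/2}\sqrt T,\,T\}$.
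\item[(c)] There is a catalogue on which $\dim_E(\mathcal F,\epsilon)\ge c\,d^k$ for all $\epsilon\le c$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $m=\lfloor(d-s-2)/k\rfloor\ge2$ and $K=m^k$, so that $cd^k\le K\le d^k$. Index the tuples of Lemma~\ref{lem:frames} by $J\in[m]^k$. In $\R^{s+2}\oplus(\R^m)^k\subseteq\R^d$, with $e_j$ denoting standard basis vectors, define
\[
\theta_J=\Big(\frac{2b}\beta e_1,\ \frac1{2\sqrt k}(e_{J_1},\dots,e_{J_k})\Big),\qquad
x_{J,i}=\Big(\frac12u_{J,i},\ 2\sqrt k\,\delta\,(\lambda_{i1}e_{J_1},\dots,\lambda_{ik}e_{J_k})\Big).
\]
For $\delta\le c$, all these vectors lie in the unit ball. The catalogue consists of all the $x_{J,i}$, the prior is uniform on the $\theta_J$, and $S^J=\{x_{J,1},\dots,x_{J,s}\}$.

We have $\theta_{J'}\cdot x_{J,i}=b+\delta\lambda_i\cdot\omega$, where $\omega_l=\mathbf 1\{J_l=J'_l\}$. The Gram matrix of $S^J$ is $I/4+4k\delta^2(\lambda_i\cdot\lambda_{i'})_{i,i'}$, which does not depend on $J$. Lemma~\ref{lem:and} therefore gives
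\begin{equation}\label{eq:needle}
f_{\theta_{J'}}(S^J)=f_0+\Delta\,\mathbf 1\{J=J'\},\qquad \Delta=f_0\,(e^{\delta^k}-1),
\end{equation}
for a number $f_0$. For an arbitrary slate $S$, let $\Gamma(S)$ be the Gram determinant of the corresponding vectors $u_{J,i}$. Uniformly in $S$ and $J'$,
\begin{equation}\label{eq:all}
f_{\theta_{J'}}(S)=4^{-s}e^{sg(b)}\big(\Gamma(S)+O(\delta)\big).
\end{equation}
Hence for $\delta\le c$ all means are at most $1/2$, $f_0\ge c$, and $c\delta^k\le\Delta\le C\delta^k$.

Consider any policy that plays only the slates $S^J$. We apply the argument of~\cite{auer}. Let $N_J$ count the plays of $S^J$. Write $\E_J$ for expectation under $\theta_J$, and $\E_0$ for expectation when every reward is Bernoulli$(f_0)$. By Eq.~\eqref{eq:needle}, the relative entropy of the latter law with respect to the former is at most $C\Delta^2\E_0N_J$. Pinsker's inequality and Cauchy--Schwarz give
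\[
\frac1K\sum_J\E_JN_J\le\frac1K\sum_J\Big(\E_0N_J+CT\Delta\sqrt{\E_0N_J}\Big)\le\frac TK+CT\Delta\sqrt{\frac TK}.
\]
If $\delta^k\le c\sqrt{K/T}$, this is at most $3T/4$, and the regret is at least $\Delta T/4$. Allowing only the slates $S^J$ and taking $\delta^k=c\min\{1,\sqrt{K/T}\}$ proves (b).

For (a), take $\delta^k=c\min\{\eta^{2k},\sqrt{K/T}\}$ with $c$ small. We have $\Gamma(S^J)=1$, while $\Gamma(S)\le1-\eta^2$ for all other slates. By Eqs.~\eqref{eq:needle} and~\eqref{eq:all}, $S^J$ is the unique optimal slate for $\theta_J$. Thus the policies in (a) play only the slates $S^J$, and the preceding bound applies. It remains to note that $\eta^{2k}\ge cd^{-4k^2/(s-1)}$.

For (c), let $\delta$ be a small constant, fix $J_0$, and list the slates $S^J$ with $J\ne J_0$ in any order. The functions $f_{\theta_J}$ and $f_{\theta_{J_0}}$ agree on all predecessors of $S^J$ and differ by $\Delta$ on $S^J$. Hence $\dim_E(\mathcal F,\epsilon)\ge K-1$ for $\epsilon<\Delta$.
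\end{proof}

For $s\ge9$, the bound in (a) is $\Omega(d^{k/2}\sqrt T)$ whenever $T\ge d^{k+9}$. At the slate size $s=10$ used in~\cite{liu}, this is $\Omega(d^{3/2}\sqrt T)$. Taking $s=k^2$ and $T=d^k$ gives regret $\Omega(d^{k-4.5})$. Consequently there are no exponents $A$ and $a>0$ for which TS has regret $O(d^AT^{1-a})$ for every fixed $s$.

Part (c) contradicts the eluder dimension bound in~\cite{liu}. Part (a) shows that their regret bound fails at polynomial horizons if the posterior is computed from the rewards. Neither part is a lower bound for an agent that also sees the clicks.

Apart from the sign of $g(b)$, the proof of Lemma~\ref{lem:and} uses only that $g$ is real-analytic and not a polynomial. Part (c) therefore also holds for the class $S\mapsto\sum_{x\in S}\rho(\theta\cdot x)$, the expected total number of clicks.

\subsection{The Minimax Rate}

We return to arbitrary $s\ge1$ and the notation of Section~\ref{sec:alg}. Put $L=\ln T$ and
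\[
V_{TS}=\E_{\theta'\sim\nu}V(S_{\theta'}),\qquad V_{P}=\E_{x\sim\mu}V(Z_x).
\]

\begin{lemma}\label{lem:exchange}
Every $x\in\mathcal A^\circ$ satisfies $D(Z_x)\ge cD_*$.
\end{lemma}

\begin{lemma}\label{lem:step}
If $T\ge\max\{2,d^2\}$ and $D_*>0$, then for every distribution $\nu$ on the unit ball,
\[
\E_{\theta\sim\nu}\big[f_\theta(S_\theta)-\bar f(S_\theta)\big]\le C\sqrt{dL^3\,V_{TS}}+\frac{CdL}{D_*}\,V_P+\frac CT .
\]
\end{lemma}

\begin{lemma}\label{lem:var}
For any policy, let $V_t$ be the conditional expectation of $V(S_t)$ given the history before trial $t$. If $T\ge2$, then $\sum_{t\le T}\E V_t\le CdL$.
\end{lemma}

Lemma~\ref{lem:step} is the main step. The probe variance enters it linearly, because probes are needed only to control a second-order remainder. This is why about $d\sqrt T$ probes of constant cost suffice.

\begin{theorem}\label{thm:upper}
Let $s\ge1$, $\alpha>0$, $d\ge s$ and $T\ge2$, and allow all slates. For every prior, noise law and catalogue rule,
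\[
\Reg(T,\pi^P)\le C\min\{T,\ d\sqrt T\ln^2T\}.
\]
Conversely, there are a fixed catalogue and a prior such that, with Bernoulli rewards, every policy has regret at least $c\min\{T,d\sqrt T\}$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:range}, any slate has regret at most $e^BD_*$ in one trial. This gives the bound $CT$, so we may assume $T\ge d^2$. Condition on the history before trial $t$. If $D_*\le2d/\sqrt T$, the regret of the trial is at most $Cd/\sqrt T$.

Otherwise $\gamma D_*=d/\sqrt T$, so probing contributes at most $Cd/\sqrt T$. The regret of the TS action is the left side of Lemma~\ref{lem:step}, since $\theta$ and $\theta'$ are independent with law $\nu$. Also $V_t=(1-\gamma)V_{TS}+\gamma V_P$, which gives $V_{TS}\le2V_t$ and $V_P\le V_t/\gamma$. In both cases, the conditional regret is at most
\[
C\Big(\frac d{\sqrt T}+\sqrt{dL^3V_t}+L\sqrt T\,V_t\Big).
\]
Summing over $t$, and applying Cauchy--Schwarz and Lemma~\ref{lem:var}, we obtain
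\[
\Reg(T,\pi^P)\le C\Big(d\sqrt T+\sqrt{dL^3\cdot T\cdot dL}+L\sqrt T\cdot dL\Big)\le Cd\sqrt TL^2 .
\]

For the converse we adapt the hypercube argument for linear bandits~\cite[Chapter 24]{book}. Let $m=d-s+1\ge d/s$. The catalogue consists of $e_1,\dots,e_{s-1}$ and the items $x_\sigma=\sigma/(2\sqrt m)$, $\sigma\in\{\pm1\}^m$, placed in the remaining coordinates. In those coordinates, let $\theta=\tau\sigma/\sqrt m$ with $\sigma$ uniform and $\tau=c_0\min\{1,m/\sqrt T\}$. The other coordinates of $\theta$ are zero. For small $c_0$, every slate has $f_\theta(S)\in2^{-s}D(S)[e^{-1/4},e^{1/4}]$.

A slate contains $j\ge1$ items of the form $x_{\sigma'}$. Its determinant is $1/4$ if $j=1$ and at most $1/16$ otherwise, so slates with $j\ge2$ have regret at least $c$. Let $\hat\sigma_t$ be the sign vector of the first such item in $S_t$. In either case, the regret of trial $t$ is at least $(c\tau/m)\sum_i\mathbf 1\{\hat\sigma_{t,i}\ne\sigma_i\}$.

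Flipping $\sigma_i$ multiplies each mean reward by $1+O(\tau/m)$, and all means are at most $1/2$. The relative entropy between the two laws of the history is thus at most $CT\tau^2/m^2\le1/2$ for small $c_0$. By Pinsker's inequality, $\Pr(\hat\sigma_{t,i}\ne\sigma_i)\ge1/4$ for all $t$ and $i$. The regret is therefore at least $c\tau T$.
\end{proof}

The slate size affects only the constant in Theorem~\ref{thm:upper}, although our constant is exponential in $s$. With Bernoulli rewards there are finitely many deterministic policies. The minimax theorem then turns the upper bound, which is uniform over priors, into the same guarantee for one randomized policy at every admissible $\theta$. By Theorem~\ref{thm:lower}(b), the assumption that all slates are allowed cannot simply be dropped.

\section{Conclusion}

For every fixed slate size, the slate reward alone permits regret $\widetilde O(d\sqrt T)$ in the DC$^2$B model, and this is optimal. For $s\ge4$, attaining it requires showing slates that are known to be suboptimal. Thompson sampling never does so, and the exponent of $d$ in its regret grows without bound with $s$. Three questions remain. First, we do not know whether the growth rate $\sqrt s$ is sharp. Second, we do not know whether TS is optimal for $s=2$ and $s=3$. Third, it would be useful to have an efficient version of Algorithm~\ref{alg}.

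\appendix
\section{Proofs of the Lemmas}

\subsection{Preliminaries}\label{app:prelim}

\textbf{Bernstein's Theorem}~\cite[Theorem 8.2]{trefethen}. \emph{If a function is analytic in a neighborhood of a compact interval, its best uniform approximation error on that interval by polynomials of degree $n$ decays exponentially in $n$.}

\textbf{Exponential Weights}~\cite[Section 3.3]{cbl}. \emph{Suppose that the outcomes and the predictions of $K$ experts lie in a fixed bounded interval. There is an online forecaster whose cumulative square loss, on every sequence, exceeds that of the best expert by at most $\ln K$ times a constant depending only on the interval.}

\textbf{Taylor Coefficients.} Write $g_j(y)=g^{(j)}(y)/j!$. For complex $u$ with $|\operatorname{Im}u|<\pi/2$ we have $|1+e^u|\ge1$. So $g'(u)=2\alpha+1/(1+e^u)$ is analytic and bounded by $2\alpha+1$ in this strip. Cauchy's estimate on a circle of radius one gives
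\begin{equation}\label{eq:cauchy}
j\,|g_j(y)|\le2\alpha+1\qquad(j\ge1,\ y\in\R).
\end{equation}

\textbf{Factorization Norm.} For a function $Q(\theta,S)$, let $\fac Q$ be the infimum of $\sup_\theta\|P(\theta)\|\sup_S\|P'(S)\|$ over all Hilbert space representations $Q(\theta,S)=\langle P(\theta),P'(S)\rangle$. This is the usual $\gamma_2$ norm. Direct sums show that it is countably subadditive, and tensor products show that it is submultiplicative under pointwise products. A function $A(\theta,S)$ has rank at most $M$ if it is a sum of $M$ products of a function of $\theta$ and a function of $S$.

\begin{lemma}\label{lem:dec}
Let $(\theta,S)$ be a random pair in which $S$ takes finitely many values, and let $S'$ be a copy of $S$ independent of the pair. If $F=A+Q$ and $A$ has rank at most $M$, then
\[
\E|F(\theta,S)|\le\sqrt{M\,\E F(\theta,S')^2}+\fac Q .
\]
\end{lemma}

\begin{proof}
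Work in $L^2$ of the law of $S$. Let $\Pi$ be the orthogonal projection onto the span of the functions $A(\theta,\cdot)$, and let $(\chi_i)$ be an orthonormal basis of this span. It has at most $M$ elements. We have
\[
F(\theta,\cdot)=\Pi F(\theta,\cdot)+(I-\Pi)Q(\theta,\cdot).
\]
At $S$, the first term has absolute value at most $\|F(\theta,\cdot)\|_{L^2}(\sum_i\chi_i(S)^2)^{1/2}$. By Cauchy--Schwarz, the expectation of this bound is at most $\sqrt{M\,\E F(\theta,S')^2}$.

If $Q=\langle P,P'\rangle$, the second term equals $\langle P(\theta),((I-\Pi)P')(S)\rangle$, with $I-\Pi$ applied coordinatewise. Since $I-\Pi$ is a contraction, its expected absolute value is at most $(\E\|P(\theta)\|^2\,\E\|P'(S)\|^2)^{1/2}$. Take the infimum over representations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:and}}

The function $g$ is analytic and not a polynomial, so each of its derivatives has isolated zeros. Since $g(0)<0$, we can choose $b\in(0,\beta/4]$ with $g(b)<0$ and $g^{(j)}(b)\ne0$ for $1\le j\le k$. Extra vectors $\lambda_i$ can be set to zero. It thus suffices to treat $s=k^2$ and $(s,k)=(4,3)$. Write $w=\omega_1+\dots+\omega_k$.

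\textbf{Step 1: a symmetric family.} For $s=k^2$, use the linear forms
\[
\omega\mapsto iw+\xi_i\omega_l\qquad(1\le i,l\le k),
\]
with $\xi\in\R^k$ to be chosen. The sum of their $j$th powers depends only on $w$, and equals
\[
P_j(w)=\sum_{i=1}^k\Big[w\,(iw+\xi_i)^j+(k-w)(iw)^j\Big].
\]
The terms in $w^{j+1}$ cancel. Hence $P_j$ has degree at most $j$, and for $j\ge1$ its coefficient of $w^j$ is
\[
\Phi_j(\xi)=\sum_{i=1}^k\big(k\,i^j+j\,i^{j-1}\xi_i\big).
\]
The map $\Phi=(\Phi_1,\dots,\Phi_k)$ is affine, and its matrix is a Vandermonde matrix with rescaled rows. So there is a point $\xi^0$ such that
\begin{equation}\label{eq:lead}
\Phi(\xi^0)=\big(0,\dots,0,1/g^{(k)}(b)\big)\quad\text{and the Jacobian of $\Phi$ at $\xi^0$ is invertible.}
\end{equation}

For $(s,k)=(4,3)$, use the form $\xi_1w$ and the three forms $\xi_2w+\xi_3\omega_l$. The power sum $P_j$ again has degree at most $j$ in $w$, now with
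\[
\Phi_j(\xi)=\xi_1^j+3\xi_2^j+j\xi_2^{j-1}\xi_3 .
\]
At $\xi=\tau(-1,1,-2)$ we have $\Phi=(0,0,-4\tau^3)$, and the Jacobian determinant is
\[
\tau^3\det\begin{pmatrix}1&3&1\\-2&2&2\\3&-3&3\end{pmatrix}=48\tau^3 .
\]
A suitable real $\tau\ne0$ gives Eq.~\eqref{eq:lead} in this case too.

\textbf{Step 2: exact cancellation.} For $\xi$ near $\xi^0$ and $\delta$ near zero, the sum in the lemma is
\[
F(w)=\sum_{j\ge0}\delta^jg_j(b)P_j(w),\qquad w\in\{0,\dots,k\}.
\]
Let $\nabla$ be the forward difference in $w$. Then $\nabla^j$ annihilates $P_0,\dots,P_{j-1}$, and $\nabla^jP_j=j!\,\Phi_j(\xi)$. Therefore
\[
\Psi_j(\xi,\delta)=\delta^{-j}\,\nabla^jF(0)\qquad(1\le j\le k)
\]
extends analytically to $\delta=0$, with $\Psi_j(\xi,0)=g^{(j)}(b)\Phi_j(\xi)$. By Eq.~\eqref{eq:lead} and the implicit function theorem, there is a bounded curve $\xi(\delta)$, $|\delta|\le\delta_0$, with $\Psi(\xi(\delta),\delta)=(0,\dots,0,1)$. Along this curve, Newton's interpolation formula gives
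\[
F(w)=\sum_{j=0}^k\binom wj\nabla^jF(0)=s\,g(b)+\delta^k\binom wk\qquad(0\le w\le k).
\]
Finally, $\binom wk=\omega_1\cdots\omega_k$. \qed

\subsection{Proof of Lemma~\ref{lem:frames}}

Choose $y_1,\dots,y_s\in\R^{s+1}$ with Gram matrix $I-\beta^2\mathbf 1\mathbf 1^\top\succeq I/2$. Let $U_J$ be independent Haar orthogonal matrices of order $s+1$, and put $u_{J,i}=(\beta,U_Jy_i)$. Each tuple is orthonormal. We call $U_Jy_i$ the \emph{tail} of $u_{J,i}$.

Let $\eta\le1/(4s)$. Fix a selection of $s$ vectors that takes $n_1,\dots,n_r\ge1$ vectors from $r\ge2$ different tuples. Call it \emph{bad} if all its pairwise inner products lie in $[-\eta,\eta]$. We bound the probability of this event by revealing the vectors one at a time.

Suppose that the vectors revealed so far have pairwise inner products in $[-\eta,\eta]$. The Gram matrix of their tails is then at least $(1-s\eta-1/2)I\succeq I/4$. Consider the next vector. Let $W\subseteq\R^{s+1}$ be the orthogonal complement of the revealed tails from its own tuple, and let $j$ be the number of revealed vectors from other tuples. At most $s-1$ vectors have been revealed, so $\dim W\ge j+2$. The projections of the $j$ other tails onto $W$ have Gram matrix at least $I/4$, because this matrix is a Schur complement of the preceding one.

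Conditionally, the next tail is uniform on a sphere of radius $\varrho\ge1/\sqrt2$ in a translate of $W$. For $j\ge1$, any centered $j$-dimensional marginal of this law has density proportional to $(1-\|y\|^2/\varrho^2)^{(\dim W-j-2)/2}$ on the ball of radius $\varrho$. This density is bounded by $C$. Hence the $j$ new inner products all lie in $[-\eta,\eta]$ with conditional probability at most $C\eta^j$.

The exponents $j$ add up to the number of pairs from different tuples, which is
\[
\frac12\sum_{i=1}^rn_i(s-n_i)\ge\frac{r(s-1)}2 .
\]
At most $CK^r$ selections use $r$ tuples. So the probability that some selection is bad is at most $C\sum_{r=2}^s(K\eta^{(s-1)/2})^r$. This is less than one for $\eta=cK^{-2/(s-1)}$.

Take an outcome with no bad selection. Every selection from two or more tuples then contains two unit vectors whose Gram determinant is at most $1-\eta^2$. Adding further unit vectors cannot increase a Gram determinant. \qed

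\subsection{Proof of Lemma~\ref{lem:exchange}}

The claim is clear for $x\in Z$. Otherwise, let $S$ be a candidate containing $x$. Let $G$ be an $s\times d$ standard Gaussian matrix. For a list $W$ of $s$ vectors, write $[W]$ for the absolute determinant of their images under $G$. The Grassmann--Pl\"ucker identity in $\R^s$ gives
\[
[S]\,[Z]\le\sum_{z\in Z}[S-x+z]\,[Z-z+x].
\]
By rotational invariance, $[W]$ has the law of $\sqrt{D(W)}\,|\det G_0|$, where $G_0$ is an $s\times s$ standard Gaussian matrix. Choose $C$ so that $\Pr(|\det G_0|\notin[1/C,C])<1/(2s+2)$. For some $G$, all $2s+2$ brackets above are then within a factor $C$ of the corresponding $\sqrt{D(W)}$.

Each list $S-x+z$ is either a slate or has a repeated item, so $D(S-x+z)\le D_*$. It follows that $\sqrt{D(S)D_*}\le C\sqrt{D_*D(Z_x)}$. Thus $D(Z_x)\ge cD(S)\ge cD_*$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

For candidates and probes, put $H(\theta,S)=\ln f_\theta(S)-\ln\bar f(S)$. By Eq.~\eqref{eq:range} and Lemma~\ref{lem:exchange}, these slates satisfy $|H|\le2B$ and
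\begin{equation}\label{eq:compare}
cD_*|H(\theta,S)|\le|f_\theta(S)-\bar f(S)|\le CD_*|H(\theta,S)|.
\end{equation}
Below, $\theta$ and $\theta'$ are independent with law $\nu$.

\textbf{Step 1: the probes control a radius.} Put $y_x(\theta)=\psi(\kappa_x-v_{z(x)}(\theta))$. By Eqs.~\eqref{eq:h} and~\eqref{eq:ell},
\begin{equation}\label{eq:hy}
h_x=g(\theta\cdot x)-g(y_x),\qquad|\theta\cdot x-y_x-\ell_x|\le T^{-2}.
\end{equation}
Since $g'\ge2\alpha$, we get $|\ell_x|\le|h_x|/(2\alpha)+T^{-2}$. Define $r(\theta)\ge0$ by $r(\theta)^2=N\,\E_{x\sim\mu}\ell_x(\theta)^2$. As $h_x=H(\cdot,Z_x)$, Eq.~\eqref{eq:compare} gives
\begin{equation}\label{eq:r}
\E\,r(\theta)^2\le CN\big(V_P/D_*^2+T^{-4}\big).
\end{equation}
By Eq.~\eqref{eq:design}, every $x\in\mathcal A^\circ$ satisfies
\begin{equation}\label{eq:ellfac}
\ell_x(\theta)=\Big\langle\sqrt N\,\Sigma^{1/2}a(\theta),\ N^{-1/2}(\Sigma^+)^{1/2}\phi_x\Big\rangle.
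\end{equation}
The first vector has norm $r(\theta)$, and the second has norm at most one.

\textbf{Step 2: a low-rank part and a remainder.} Let $S$ be a candidate. By Eq.~\eqref{eq:h},
\[
H(\theta,S)=\kappa(S)+\sum_{x\in S}\big(h_x-v_{z(x)}\big),
\]
where $\kappa(S)$ does not depend on $\theta$. Suppose $r(\theta)\le1/2$, so that $|\ell_x|\le1/2$. Eqs.~\eqref{eq:cauchy} and~\eqref{eq:hy} give $h_x=\sum_{j\ge1}g_j(y_x)\ell_x^j+O(T^{-2})$. Replacing $g_1(y_x)$ by its polynomial approximation, we obtain $H=A+Q+O(T^{-2})$, where
\[
A(\theta,S)=\kappa(S)+\sum_{x\in S}\Big[q(\kappa_x-v_{z(x)})\,\ell_x-v_{z(x)}\Big],\qquad
Q(\theta,S)=\sum_{x\in S}\sum_{j\ge2}g_j(y_x)\,\ell_x^j .
\]
Each $A(\cdot,S)$ is a linear combination of the functions $v_z(\theta)^ja_i(\theta)$ with $z\in Z$, $0\le j\le n$ and $1\le i\le N$. So $A$ has rank at most $M=s(n+1)N$.

We claim that for $0<\varrho\le1/2$,
\begin{equation}\label{eq:Q}
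\fac Q\le C\varrho^2\qquad\text{when $\theta$ is restricted to }\{r(\theta)\le\varrho\}.
\end{equation}
Fix $j\ge2$ and put $\zeta_x(v)=g_j(\psi(\kappa_x-v))$. By Eq.~\eqref{eq:cauchy} and $\psi'\le1/(2\alpha)$, both $\zeta_x$ and $\zeta_x'$ are bounded by $C$, uniformly in $j$ and $x$. The identity
\[
g_j(y_x(\theta))=\zeta_x(-B)+\sum_{z\in Z}\int_{-B}^B\mathbf 1\{v\le v_z(\theta)\}\cdot\mathbf 1\{z=z(x)\}\,\zeta_x'(v)\,dv
\]
shows that $(\theta,x)\mapsto g_j(y_x(\theta))$ has factorization norm at most $C$. By Eq.~\eqref{eq:ellfac}, the norm of $(\theta,x)\mapsto\ell_x(\theta)^j$ is at most $\varrho^j$. Summing over $x\in S$ multiplies the norm by at most $s$. Hence $\fac Q\le C\sum_{j\ge2}\varrho^j$, which proves Eq.~\eqref{eq:Q}.

\textbf{Step 3: decoupling at each radius.} Let $m=\lceil\log_2T\rceil$, and partition the parameters into
\[
\Omega_0=\{r>1/2\},\qquad\Omega_i=\{2^{-i-1}<r\le2^{-i}\}\quad(1\le i<m),\qquad\Omega_m=\{r\le2^{-m}\}.
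\]
On $\Omega_0$ we have $|H|\le2B\le8Br^2$. For $i\ge1$ with $\nu(\Omega_i)>0$, apply Lemma~\ref{lem:dec} to $A+Q$ and the pair $(\theta,S_\theta)$ conditioned on $\theta\in\Omega_i$. Multiplying by $\nu(\Omega_i)$ gives
\[
\E\big[|H(\theta,S_\theta)|\,\mathbf 1\{\theta\in\Omega_i\}\big]\le
\sqrt{M\,\E\big[H(\theta,S_{\theta'})^2\,\mathbf 1\{\theta,\theta'\in\Omega_i\}\big]}
+C\nu(\Omega_i)\big(4^{-i}+\sqrt M\,T^{-2}\big).
\]
We have $4^{-i}\le4r^2+T^{-2}$ on $\Omega_i$. Summing over $i$ and using Cauchy--Schwarz yields
\[
\E|H(\theta,S_\theta)|\le\sqrt{mM\,\E H(\theta,S_{\theta'})^2}+C\,\E r(\theta)^2+C\sqrt M\,T^{-2}.
\]
Multiply by $D_*\le1$ and apply Eqs.~\eqref{eq:compare} and~\eqref{eq:r}:
\[
\E\big[f_\theta(S_\theta)-\bar f(S_\theta)\big]\le C\sqrt{mM\,V_{TS}}+\frac{CN}{D_*}V_P+C\big(NT^{-4}+\sqrt M\,T^{-2}\big).
\]
Here $N\le CdL$, $M\le CdL^2$ and $m\le CL$. Since $d\le\sqrt T$, the last term is at most $C/T$. \qed

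\subsection{Proof of Lemma~\ref{lem:var}}

Take a $1/T$-net of the unit ball with at most $(3T)^d$ points. Treat each point $\vartheta$ as an expert that predicts $f_\vartheta(S_t)$, and let $\hat R_t$ be the exponential weights forecast. Let $\theta^\circ$ be a net point nearest to $\theta$. On every sample path,
\[
\sum_t(\hat R_t-R_t)^2\le\sum_t\big(f_{\theta^\circ}(S_t)-R_t\big)^2+CdL .
\]
Substitute $R_t=f_\theta(S_t)+\epsilon_t$ and take expectations. The terms $\epsilon_t^2$ cancel, and the cross terms have mean zero. Since $f_\theta(S)$ is $C$-Lipschitz in $\theta$, we obtain
\[
\sum_t\E\big(\hat R_t-f_\theta(S_t)\big)^2\le C/T+CdL .
\]
Given the history and $S_t$, the forecast $\hat R_t$ is fixed and $\theta$ has law $\nu$. The $t$th summand is therefore at least $\E V(S_t)=\E V_t$. \qed

\end{document}
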